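# A Schmidt Theorem for Isotropic Sobolev Spaces and Rate-Optimal Mercer-Type Expansions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Theta\subset\mathbb R^d$ be a bounded Lipschitz domain and $k\in\mathbb N$. The isotropic space $H^k(\Theta\times\Theta)$ is not a Hilbert tensor product, so Schmidt's theorem on low-rank approximation does not apply to it. We show that low-rank approximation in this space is nevertheless governed by singular values. Let $\tau_n$ be the joint $\ell^2$-tail of the singular values of the two operators $H^k\to L^2$ and $L^2\to H^k$ induced by a kernel. In a standard equivalent norm, the error $\varepsilon_n$ of best rank-$n$ approximation satisfies
$$\tau_n\le\varepsilon_n,\qquad \varepsilon_{8n}\le 4(\tau_0\tau_1\cdots\tau_{n-1})^{1/n}.$$
No further regularity is needed. Up to constant factors in rank and error, the geometric mean is the exact worst case under every prescribed non-increasing bound on the tails. Algebraic and stretched exponential approximation orders are thereby characterized without logarithmic losses. For a positive definite kernel of infinite rank, we construct one series $\sum_j f_j(x)f_j(y)$ all of whose partial sums obey such a bound. If the kernel also has mixed smoothness $H^{k,k}$, the $f_j$ can be taken to form an orthonormal basis of its reproducing kernel Hilbert space, which yields a representation of Karhunen-Loève type. In contrast, the Sobolev-Mercer expansions of orders $0,\dots,k$ can all miss the optimal rate.

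## 1. Introduction

Schmidt [14] showed in 1907 that the best approximation of a kernel by finitely many products is obtained by truncating a spectral expansion. This is the source of the optimality properties of Mercer and Karhunen-Loève (KL) series. We first recall how far the result extends once derivatives enter the error.

**Schmidt's theorem.** An element $h$ of the Hilbert tensor product of two Hilbert spaces is a Hilbert-Schmidt operator. If $s_1\ge s_2\ge\dots$ are its singular values, then
$$\min_{\operatorname{rank}w\le n}\|h-w\|^2=\sum_{j>n}s_j^2.\tag{1.1}$$

**Sobolev-Mercer expansions.** Let $H^{k,\ell}(\Theta\times\Theta)$ consist of the kernels with $\partial^{(\alpha,\beta)}h\in L^2$ for $|\alpha|\le k$ and $|\beta|\le\ell$. Rademacher [13] identifies this space with the Hilbert-Schmidt operators
$$T_{h,k,\ell}\colon H^k(\Theta)\to H^\ell(\Theta),\qquad [T_{h,k,\ell}f](y)=\langle h(\cdot,y),f\rangle_{H^k}.$$
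For symmetric $h\in H^{k,k}$, diagonalizing $T_{h,k,k}$ gives the *Sobolev-Mercer expansion of order $k$*. The abstract of [13] describes it as optimal in $H^k(\Theta\times\Theta)$. What is proved [13, Theorem 3.4] is optimality in the mixed space $H^{k,k}$, where (1.1) is available.

The isotropic space, which measures the derivatives with $|\alpha|+|\beta|\le k$, is an intersection of two tensor products:
$$H^k(\Theta\times\Theta)=H^{k,0}\cap H^{0,k}.$$
Each of the two has its own best approximations, and those for one space need not even belong to the other. This leaves two questions. Is low-rank approximation in $H^k(\Theta\times\Theta)$ controlled by singular values? Can its optimal order be reached by a series of Mercer type?

**Relevant literature.** The closest work is that of Ali and Nouy [1, 2], who study singular value decompositions for $k=1$. They note the lower bound given by the singular values in $H^{1,0}$ and $H^{0,1}$. Their upper bound [2, Theorem 2.6] requires second derivatives and boundary conditions. It also multiplies the tails by $n$ times constants from inverse inequalities on the singular subspaces, which depend on the kernel and on $n$. Bachmayr and Dahmen [3] treat Sobolev norms by a diagonal rescaling approximated by exponential sums, at a cost in rank that grows with the range of frequencies. Rates that follow from smoothness alone are studied by Griebel, Harbrecht and Schneider [7]. On the operator side, Ovchinnikov [11] studied operators that are nuclear on both spaces of a Hilbert couple. The link between series representations of Gaussian processes and Parseval frames is developed by Luschgy and Pagès [10].

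**Contributions and outline.** Theorem 3.4 proves the inequality displayed in the abstract for every $h\in H^k(\Theta\times\Theta)$. Its constants are independent of $\Theta$, $d$ and $k$. As one consequence, the best error is $O(n^{-r})$ exactly when the singular values of $T_{h,k,0}$ and $T_{h,0,k}$ are $O(j^{-r-1/2})$ (Corollary 3.5). Theorem 3.6 shows that the geometric mean is sharp up to constants in rank and error, even among positive definite kernels.

Theorem 3.8 answers the second question for positive definite kernels of infinite rank: a single sum of squares satisfies the geometric mean bound at every truncation level. Section 4 derives a KL-type representation. It also gives a kernel in $C^{k,k}$ for which no Sobolev-Mercer expansion of order at most $k$ has the optimal rate.

The upper bounds rest on Lemma 3.2. It shows that the large eigenvalues of a positive matrix can be removed by a triangular congruence which differs from the identity by small rank.

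## 2. Preliminaries

Throughout, $\Theta\subset\mathbb R^d$ is a bounded Lipschitz domain, $k\ge1$ is an integer, and all spaces are real.

**Operator theory.** We write $v\otimes u$ for the operator $f\mapsto\langle f,u\rangle v$, and $s_j(F)$ for the singular values of $F$. The operator norm is $\|\cdot\|$, so that $s_j(RF)\le\|R\|s_j(F)$. For a Hilbert-Schmidt operator $F$ and $\lambda>0$, set
$$\Lambda(F,\lambda)=\log\det(I+\lambda^{-2}FF^*)=\sum_j\log\big(1+s_j(F)^2/\lambda^2\big).$$

**Kernels in Sobolev spaces.** The embedding $H^k(\Theta)\to L^2(\Theta)$ is compact. Hence $L^2(\Theta)$ has an orthonormal basis $(\psi_j)$ which is also an orthogonal basis of $H^k(\Theta)$, with $a_j=\|\psi_j\|_{H^k}$ non-decreasing. Put $A=\operatorname{diag}(a_j)$.

The numbers $1/a_j$ are the approximation numbers of the embedding, so $a_j\asymp j^{k/d}$. For balls, see [6, Section 3.3.4]. The estimate transfers to $\Theta$ by extension and restriction.

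We identify a kernel $h$ with the operator $f\mapsto\int h(\cdot,y)f(y)\,dy$ and with its matrix in the basis $(\psi_j)$. Then $f\otimes g$ is the kernel $f(x)g(y)$. The norms of $h$ in $H^{k,0}$, $H^{0,k}$ and $H^{k,k}$ are the Hilbert-Schmidt norms of the matrices $Ah$, $hA$ and $AhA$. Moreover,
$$s_j(T_{h,k,0})=s_j(Ah),\qquad s_j(T_{h,0,k})=s_j(hA).$$
On $H^k(\Theta\times\Theta)$ we use the norm
$$\|h\|_*^2=\|h\|_{H^{k,0}}^2+\|h\|_{H^{0,k}}^2=\|Ah\|_{HS}^2+\|hA\|_{HS}^2.\tag{2.1}$$
It is equivalent to the usual norm. To see this, extend in each variable by Stein's operator [15, Chapter VI], which is bounded on both $L^2$ and $H^k$, and apply Plancherel's theorem.

**Approximation errors and spectral tails.** For $n\in\mathbb N_0$, define
$$\varepsilon_n(h)=\inf_{\operatorname{rank}w\le n}\|h-w\|_*,\qquad \tau_n(h)^2=\sum_{j>n}b_j^2,\qquad b_j^2=s_j(Ah)^2+s_j(hA)^2.$$
By (1.1), $\tau_n(h)$ is the distance from $(Ah,hA)$ to the pairs of matrices of rank at most $n$. Therefore $\tau_n(h)\le\varepsilon_n(h)$, and
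$$\tau_n(g)\le\tau_n(h)+\|h-g\|_*,\qquad \tau_{n+N}(g)\le\tau_n(h)\ \text{ if }\operatorname{rank}(h-g)\le N.\tag{2.2}$$
With the convention $\log0=-\infty$, set
$$G_h(x)=\exp\Big(\frac1x\int_0^x\log\tau_{\lfloor t\rfloor}(h)\,dt\Big),\qquad x>0.$$
Thus $G_h(n)=(\tau_0\cdots\tau_{n-1})^{1/n}$ for $n\in\mathbb N$. The function $G_h$ is non-increasing, equals $\|h\|_*$ on $(0,1]$, and tends to zero. If $h$ has infinite rank, then $G_h>0$.

**Positive definite kernels.** A symmetric kernel is called positive definite, written $h\ge0$, if its operator is non-negative. We denote by $H_h$ the range of $h^{1/2}$, normed so that $h^{1/2}\colon\overline{\operatorname{ran}}\,h\to H_h$ is unitary. For $h$ continuous on $\overline\Theta\times\overline\Theta$, this is the reproducing kernel Hilbert space. As in [13], $C^{k,k}$ is the class of kernels whose classical derivatives $\partial^{[\alpha,\beta]}h$, $|\alpha|,|\beta|\le k$, exist and are uniformly continuous.

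## 3. Kernel Expansions in Isotropic Sobolev Spaces

We seek approximations $w=(I-R)h$, where $I-R$ has small rank and $R$ is controlled on both $L^2$ and $H^k$. Triangular matrices are useful here because a bound in one norm carries over to the other.

### 3.1. Triangular Corrections of Small Rank

**Lemma 3.1.** *Let $D=\operatorname{diag}(d_i)$ be a finite diagonal matrix with positive entries, and let $\theta\ge1$. If $R_{ij}=0$ unless $\theta d_i\le d_j$, then $\|DRD^{-1}\|\le\|R\|/\theta$.*

*Proof.* The matrix $\theta^zD^zRD^{-z}$ has entries $R_{ij}(\theta d_i/d_j)^z$. It is therefore holomorphic and bounded on $\operatorname{Re}z\ge0$. Its norm on the imaginary axis is $\|R\|$. Apply the Phragmén-Lindelöf principle and take $z=1$. ∎

**Lemma 3.2.** *Let $K$ be a non-negative symmetric $N\times N$ matrix and let $\kappa>1$. There is a lower triangular matrix $R$ such that*
$$R(I+K)R^*\le\kappa I,\qquad \operatorname{rank}(I-R)\le\frac{\log\det(I+K)}{\log\kappa}.$$
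*There is also an upper triangular matrix with these properties.*

*Proof.* The upper triangular case follows by reversing the order of the coordinates.

*Step 1 (A continuous version).* Suppose first that $K\ge0$ is an operator of finite rank on $L^2(0,N)$. Let $Q_t$ denote multiplication by the indicator of $(0,t)$. Call $R$ *causal* if $Q_tR=Q_tRQ_t$ for all $t$. Products of causal operators are causal.

For $l=0,1,\dots$ we construct

- a causal operator $R_l$ with $\operatorname{rank}(I-R_l)\le l$ and $\det R_l=1$,
- a time $t_l$ and an orthogonal projection $U_l\le Q_{t_l}$ of rank $l$,
- a finite-rank operator $K_l\ge0$ with $K_lU_l=0$ and $\|Q_{t_l}K_lQ_{t_l}\|\le\kappa-1$,

such that
$$W_l:=R_l(I+K)R_l^*=I+(\kappa-1)U_l+K_l.\tag{3.1}$$
Begin with $R_0=I$, $t_0=0$, $U_0=0$ and $K_0=K$. If $\|K_l\|\le\kappa-1$, then $W_l\le\kappa I$ and we stop.

Otherwise, since $t\mapsto\|Q_tK_lQ_t\|$ is continuous, there is a $t\ge t_l$ with $\|Q_tK_lQ_t\|=\kappa-1$. Let $u=Q_tu$ be a corresponding unit eigenvector. We have $U_lu=0$, because $U_lQ_tK_l=U_lK_l=0$. Write
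$$K_lu=(\kappa-1)u+v,\qquad Q_tv=0.$$
Then $v\perp u$, $U_lv=0$ and $W_lu=\kappa u+v$. The operator $S=I-\kappa^{-1}v\otimes u$ is causal, since $u$ is supported before $t$ and $v$ after $t$. It has determinant one, and
$$SW_lS^*=W_l-u\otimes v-v\otimes u-\kappa^{-1}v\otimes v.$$
Thus (3.1) holds for $R_{l+1}=SR_l$, $t_{l+1}=t$, $U_{l+1}=U_l+u\otimes u$ and
$$K_{l+1}=\Big(K_l-\frac{K_lu\otimes K_lu}{\kappa-1}\Big)+\frac{v\otimes v}{\kappa(\kappa-1)}.$$
Since $\langle K_lu,u\rangle=\kappa-1$, the bracket is non-negative by the Cauchy-Schwarz inequality. Both summands annihilate $u$ and the range of $U_l$. Finally, $Q_tK_{l+1}Q_t\le Q_tK_lQ_t$. This completes the induction.

At every stage, (3.1) gives $\kappa^l\le\det W_l=\det(I+K)$. The construction therefore stops after at most $\log\det(I+K)/\log\kappa$ steps.

*Step 2 (Compression to matrices).* Let $J\colon\mathbb R^N\to L^2(0,N)$ be the isometry sending the $i$-th unit vector to the indicator of $(i-1,i)$. Apply Step 1 to $JKJ^*$, obtaining $\widetilde R$. Then $R=J^*\widetilde RJ$ is lower triangular and $I-R=J^*(I-\widetilde R)J$. Since $JJ^*\le I$,
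$$R(I+K)R^*\le J^*\widetilde R(I+JKJ^*)\widetilde R^*J\le\kappa I.\qquad∎$$

**Corollary 3.3.** *Let $F$ be a bounded operator from a Hilbert space into $\mathbb R^N$, and let $\lambda>0$ and $\rho>1$. There is a triangular matrix $R$, upper or lower as desired, with*
$$\|R\|\le\rho,\qquad s_j(RF)\le\rho\min(\lambda,s_j(F)),\qquad \operatorname{rank}(I-R)\le\frac{\Lambda(F,\lambda)}{2\log\rho}.$$

*Proof.* Lemma 3.2 with $K=\lambda^{-2}FF^*$ and $\kappa=\rho^2$ gives $\|R\|\le\rho$ and $\|RF\|\le\rho\lambda$, together with the rank bound. ∎

*Remark 1 (Related ideas).* Stopping when a leading eigenvalue reaches a threshold is familiar from the online principal component analysis of Karnin and Liberty [9]. Log-determinants control the number of selected rows in Cohen, Musco and Pachocki [4]. Triangular factorization is central to Pisier's interpolation theory for triangular matrices [12]. Lemma 3.2 draws on these ideas.

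### 3.2. Spectral Bounds for the Best Approximation

**Theorem 3.4 (Isotropic Schmidt Theorem).** *For every $h\in H^k(\Theta\times\Theta)$ and $n\in\mathbb N$,*
$$\tau_n(h)\le\varepsilon_n(h),\qquad \varepsilon_{8n}(h)\le4\big(\tau_0(h)\cdots\tau_{n-1}(h)\big)^{1/n}.$$

*Proof.* Only the second inequality remains to be shown. If $\tau:=\tau_{n-1}(h)=0$, then $h$ has rank less than $n$ and there is nothing to prove. Otherwise, set
$$\lambda=\tau/\sqrt{2n},\qquad \rho^2=eG_h(n)/\tau\ge e.$$
Let $h_N$ be the leading $N\times N$ block of the matrix of $h$. Then $\|h-h_N\|_*\to0$, and the singular values of $Ah_N$ and $h_NA$ are at most those of $Ah$ and $hA$. We work with $N\times N$ matrices.

Apply Corollary 3.3 to $h_NA$ at level $\lambda$, obtaining an upper triangular $R_0$. Lemma 3.1 gives $\|AR_0A^{-1}\|\le\rho$, and hence $s_j(AR_0h_N)\le\rho s_j(Ah)$.

Next, apply the corollary to $AR_0h_N$ at level $\rho\lambda$, obtaining a lower triangular $R_1$. Lemma 3.1 now gives $\|A^{-1}R_1A\|\le\rho$. Put
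$$R=A^{-1}R_1AR_0,\qquad w=(I-R)h_N.$$
By Lemma A.1 in the appendix,
$$\operatorname{rank}w\le\operatorname{rank}(I-R_0)+\operatorname{rank}(I-R_1)\le\frac{\Lambda(hA,\lambda)+\Lambda(Ah,\lambda)}{2\log\rho}\le8n.$$
The identities $ARh_N=R_1(AR_0h_N)$ and $Rh_NA=(A^{-1}R_1A)(R_0h_NA)$ yield
$$s_j(ARh_N)\le\rho^2\min(\lambda,s_j(Ah)),\qquad s_j(Rh_NA)\le\rho^2\min(\lambda,s_j(hA)).$$
A second use of Lemma A.1 gives $\|h_N-w\|_*\le\sqrt2\,\rho^2\tau=\sqrt2\,e\,G_h(n)$. Since $\sqrt2\,e<4$, it suffices to take $N$ large. ∎

*Remark 2 (Energy norms).* The matrix argument does not require the two factors $A$ in (2.1) to be equal. The same inequalities therefore hold for the norm $(\|AX\|_{HS}^2+\|XB\|_{HS}^2)^{1/2}$ with arbitrary strictly positive definite matrices $A$ and $B$. This is the energy norm of the Sylvester operator $X\mapsto A^2X+XB^2$. The constants depend neither on the dimensions nor on the condition numbers.

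**Corollary 3.5.** *Let $h\in H^k(\Theta\times\Theta)$.*

*(a) For $r>0$, one has $\varepsilon_n=O(n^{-r})$ if and only if $b_j=O(j^{-r-1/2})$.*

*(b) For $0<p<2$, one has $\sum_{n\ge1}n^{-p/2}\varepsilon_n^p<\infty$ if and only if $T_{h,k,0}$ and $T_{h,0,k}$ belong to the Schatten class $S_p$.*

*(c) For $\beta>0$, one has $\varepsilon_n=O(e^{-cn^\beta})$ for some $c>0$ if and only if $b_j=O(e^{-c'j^\beta})$ for some $c'>0$.*

*(d) If $h$ has infinite rank and $\sup_n\tau_n/\tau_{2n}<\infty$, then $\varepsilon_n\asymp\tau_n$.*

*Proof.* We use only the following consequence of Theorem 3.4:
$$\tau_n\le\varepsilon_n\le C\,G_h(n/C),\qquad n\in\mathbb N.\tag{3.2}$$
With $\tau_n$ in place of $\varepsilon_n$, statements (a)–(c) follow from $nb_{2n}^2\le\tau_n^2$ and summation over dyadic blocks. It remains to transfer the upper bounds from $\tau_n$ to $G_h(n)$.

Since $n/e\le(n!)^{1/n}\le n$, we have for each real $\gamma$
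$$n^\gamma G_h(n)\le C_\gamma\Big(\prod_{j<n}(j+1)^\gamma\tau_j\Big)^{1/n}.$$
Taking $\gamma=r$ proves (a). For (b), take $\gamma=-1/2$, raise to the power $p$, and use Carleman's inequality $\sum_n(x_1\cdots x_n)^{1/n}\le e\sum_nx_n$. For (c), note that the mean of $j^\beta$ over $j<n$ is of order $n^\beta$.

In (d), there is a $\gamma$ such that $(j+1)^\gamma\tau_j\le C'n^\gamma\tau_n$ for all $j<n$. Hence $G_h(n)=O(\tau_n)$, and the doubling condition absorbs the constant in the index. ∎

The next theorem shows that no better bound can be derived from the tails, apart from constants.

**Theorem 3.6 (Sharpness).** *There is a constant $c=c(\Theta,k)>0$ with the following property. For every sequence $t_0\ge t_1\ge\dots$ of positive numbers and every $n\in\mathbb N$, there is a positive definite $h\in H^{k,k}$ of finite rank such that*
$$\tau_j(h)\le t_j\ \text{ for all }j,\qquad \varepsilon_n(h)\ge c\,(t_0\cdots t_{81n-1})^{1/(81n)}.$$

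*Proof.* Since $a_j\asymp j^{k/d}$, there is a $C_0>1$ such that every interval $[x,C_0x]$ with $x\ge1$ contains some $a_j$. Write $g_m=(t_0\cdots t_{m-1})^{1/m}$, and put
$$t=t_{9n},\qquad q=(g_n/t)^{1/9}\ge1,\qquad \lambda=t/\sqrt n.$$
By monotonicity, $g_{81n}\le g_n^{1/9}t^{8/9}=qt$. It therefore suffices to achieve $\varepsilon_n(h)\ge cqt$.

If $q<\max(2,\sqrt{C_0})$, take $h=\frac\lambda2\sum_{j\le2n}a_j^{-1}\psi_j\otimes\psi_j$. Then $\tau_0=t$, $\tau_{2n}=0$ and $\varepsilon_n\ge\tau_n=t/\sqrt2$, as required. From now on, assume $q\ge\max(2,\sqrt{C_0})$.

*Step 1 (Construction).* For $0\le l<n$, let $L_l$ be the largest multiple of $3$ with $q^{L_l}\le t_l/t$. Since $\sum_{l<n}\log_q(t_l/t)=9n$, the sum $M=\sum_lL_l$ lies in $[6n,9n]$. Let $Z$ be the block diagonal $M\times M$ matrix whose $l$-th block is the positive definite matrix $(2^{-|i-j|})_{i,j\le L_l}$.

Choose $\phi_1,\dots,\phi_M$ among the $\psi_j$ with
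$$\nu_i:=\|\phi_i\|_{H^k}\in[(2q)^{2i},C_0(2q)^{2i}].$$
These intervals are disjoint. Define
$$h=\lambda\sum_{i,j\le M}(\nu_i\nu_j)^{-1/2}Z_{ij}\,\phi_i\otimes\phi_j\ \ge0.$$

*Step 2 (The tails).* The matrix of $Ah$ is obtained from $\lambda((2q)^{i-j}Z_{ij})$ by a diagonal similarity of condition number at most $\sqrt{C_0}$. Within a block, $(2q)^{i-j}Z_{ij}$ equals $q^{i-j}$ for $i\ge j$ and $(4q)^{i-j}$ for $i<j$.

The $l$-th block is therefore the rank-one matrix $(q^{i-j})$, of norm at most $q^{L_l}$, plus a matrix of operator norm at most $\sum_{m\ge1}q^{-m}\le1$. Removing the rank-one parts of the blocks with $l<j$ gives, for $j<9n$,
$$\tau_j(h)\le\sqrt{2C_0}\,\lambda\Big(\Big(\sum_{j\le l<n}q^{2L_l}\Big)^{1/2}+\sqrt M\Big)\le\sqrt{2C_0}\,(t_j+3t)\le4\sqrt{2C_0}\,t_j.$$
For $j\ge9n$ we have $\tau_j(h)=0$.

*Step 3 (The error).* Consider the submatrix of $Z$ with rows $i\equiv2$ and columns $j\equiv1$ modulo $3$. It has size $M/3\ge2n$ and diagonal entries $1/2$. Its off-diagonal row and column sums are at most
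$$\sum_{m\ge1}\big(2^{-3m-1}+2^{-3m+1}\big)=5/14.$$
All its singular values are thus at least $1/7$.

Let $w$ have rank at most $n$, and put $\widetilde w_{ij}=(\nu_i\nu_j)^{1/2}\langle w\phi_j,\phi_i\rangle$. For $i\ne j$ we have $\nu_i/\nu_j+\nu_j/\nu_i\ge4q^2/C_0$. Applying (1.1) to the submatrix gives
$$\|h-w\|_*^2\ge\sum_{i\equiv2,\ j\equiv1}\Big(\frac{\nu_i}{\nu_j}+\frac{\nu_j}{\nu_i}\Big)(\lambda Z_{ij}-\widetilde w_{ij})^2\ge\frac{4q^2}{C_0}\cdot\frac{n\lambda^2}{49}=\frac{4q^2t^2}{49C_0}.$$
Dividing $h$ by $4\sqrt{2C_0}$ finishes the proof. ∎

In particular, take $t_j=1$ for $j\ge1$ and let $t_0\to\infty$. This shows that no inequality $\varepsilon_m(h)\le C\tau_n(h)$ with fixed $C$, $m$ and $n\ge1$ can hold for all kernels.

### 3.3. Mercer-Type Expansions of Positive Definite Kernels

A partial sum $w$ of a Mercer series satisfies $0\le w\le h$. The approximation in Theorem 3.4 need not even be symmetric, so a further argument is required.

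**Proposition 3.7.** *Let $h\in H^k(\Theta\times\Theta)$ be positive definite and $n\in\mathbb N$. There is a kernel $w$ with*
$$0\le w\le h,\qquad \operatorname{rank}w\le40n,\qquad \|h-w\|_*\le60\,G_h(n).$$

*Proof.* If $\tau:=\tau_{n-1}(h)=0$, take $w=h$. Otherwise, set
$$\lambda=\tau/\sqrt{2n},\qquad \rho^5=eG_h(n)/\tau,\qquad \theta=5\rho.$$
Let $P_N$ project onto the first $N$ eigenfunctions of $h$ in $L^2$ with positive eigenvalue, and put $h_N=P_Nh$. Then $0\le h_N\le h$ and $s_j(h_NA)\le s_j(hA)$. Since $\|h-h_N\|_*^2=2\|(I-P_N)hA\|_{HS}^2$, we can choose $N$ with $\|h-h_N\|_*\le G_h(n)$.

We work on the range of $P_N$ in this eigenbasis, so that $h_N=D^2$ with $D=\operatorname{diag}(d_i)$ and $d_1\ge\dots\ge d_N>0$. Round each $d_i$ down to an integer power of $\theta$, and call the resulting matrix $\widehat D$. Then $\|\widehat DD^{-1}\|\le1$ and $\|D\widehat D^{-1}\|\le\theta$.

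Apply Corollary 3.3 to $F=\widehat DD^{-1}h_NA$, obtaining an upper triangular $R$. By symmetry of $h$ and Lemma A.1, $\Lambda(F,\lambda)\le4n\log\rho^5$. Hence $\operatorname{rank}(I-R)\le10n$.

Let $R_\Delta$ be the block diagonal part of $R$ with respect to the eigenspaces of $\widehat D$. Then $\|R_\Delta\|\le\rho$. The rank of a block triangular matrix is at least that of its block diagonal, so $\operatorname{rank}(I-R_\Delta)\le10n$. Let $\Pi$ be the orthogonal projection onto $\operatorname{ran}(I-R_\Delta)^\perp$. It commutes with $\widehat D$ and satisfies $\Pi R_\Delta=\Pi$. Set
$$Y=\widehat D^{-1}\Pi R\widehat D=\Pi+\Pi\widehat D^{-1}(R-R_\Delta)\widehat D.$$
By Lemma 3.1, $\|Y\|\le1+2\rho/\theta=7/5<\sqrt2$. Also $\operatorname{rank}(I-Y)\le20n$. Consequently
$$B=(I-Y^*Y)^2$$
satisfies $0\le B\le I$ and $\operatorname{rank}B\le40n$. We take $w=DBD$, so that $0\le w\le h_N$.

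To estimate the error, write $S'=\widehat DS\widehat D^{-1}$ for any matrix $S$. Then $Y'=\Pi R$ and $(Y^*)'=(\Pi\widehat D^{-2}R\widehat D^2)^*$. Both have norm at most $\rho$, the second by Lemma 3.1. Since $I-B=(2I-Y^*Y)Y^*Y$,
$$(h_N-w)A=D\widehat D^{-1}(I-B)'F=D\widehat D^{-1}\big(2I-(Y^*)'Y'\big)(Y^*)'\,\Pi RF.$$
The $j$-th singular value of this operator is at most
$$\theta(2+\rho^2)\rho^2\min(\lambda,s_j(hA))\le15\rho^5\min(\lambda,s_j(hA)).$$
By symmetry and Lemma A.1, $\|h_N-w\|_*\le15\sqrt2\,e\,G_h(n)<58\,G_h(n)$. ∎

We now assemble these approximations into one series.

**Theorem 3.8 (Isotropic Mercer Theorem).** *There is an absolute constant $C$ such that every positive definite $h\in H^k(\Theta\times\Theta)$ of infinite rank has an expansion $h=\sum_jf_j\otimes f_j$, with $f_j\in H^k(\Theta)$, satisfying*
$$\Big\|h-\sum_{j\le n}f_j\otimes f_j\Big\|_*\le C\,G_h(n/C)\qquad\text{for all }n\in\mathbb N.\tag{3.3}$$
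*If $h\in H^{k,k}$, then $(f_j)$ can be chosen to be an orthonormal basis of $H_h$. If moreover $h\in C^{k,k}$, then for this choice and all $|\alpha|,|\beta|\le k$,*
$$\partial^{[\alpha,\beta]}h(x,y)=\sum_jf_j^{[\alpha]}(x)f_j^{[\beta]}(y)$$
*absolutely and uniformly on $\overline\Theta\times\overline\Theta$.*

*Proof.* Write $G=G_h$, $c=121$ and $C_1=4c^4$. Steps 1–3 establish the following finite version. For each $N$ there are $f_1,\dots,f_N\in H^k(\Theta)$, orthonormal in $H_h$ if $h\in H^{k,k}$, such that
$$\sum_{j\le N}f_j\otimes f_j\le h,\qquad \Big\|h-\sum_{j\le m}f_j\otimes f_j\Big\|_*\le C_1G(m/C_1)\quad(1\le m\le N).\tag{3.4}$$

*Step 1 (An increasing chain).* Let $n_0=1$, and let $n_{i+1}$ be the least positive integer with $cG(n_{i+1})\le G(2n_i)$. Then $n_{i+1}>2n_i$. Fix $i_0$ with $n_{i_0}\ge N$, put $w_{i_0+1}=h$, and proceed downwards.

Suppose that $0\le w_{i+1}\le h$ and $\|h-w_{i+1}\|_*\le cG(n_{i+1})$. This bound is at most $G(2n_i)$, so Lemma A.2(a) gives $G_{w_{i+1}}(2n_i)\le2G(n_i)$. Proposition 3.7, applied to $w_{i+1}$ and $2n_i$, provides $w_i$ with
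$$0\le w_i\le w_{i+1},\qquad \operatorname{rank}w_i\le80n_i,\qquad \|h-w_i\|_*\le G(2n_i)+120\,G(n_i)\le cG(n_i).$$

*Step 2 (Splitting into squares).* Put $w_{-1}=0$. For $0\le i\le i_0$, the kernel $w_i-w_{i-1}$ lies between $0$ and $w_i$, so its rank is at most $80n_i$. Write its $L^2$-eigenfunction expansion as a sum of exactly $80n_i$ terms $f\otimes f$, adding zero terms if necessary. Each such $f$ lies in $H^k(\Theta)$. Concatenate these lists and keep the first $N$ terms.

If $w$ is symmetric and $P$ is an orthogonal projection commuting with it, then $\|Pw\|_*\le\|w\|_*$. Hence, if the $m$-th term belongs to list $i$, the error after $m$ terms is at most
$$\|h-w_i\|_*+\|w_i-w_{i-1}\|_*.$$
For $i=0$, this is at most $3c\|h\|_*=3cG(m/1280)$. For $i\ge1$, it is at most $3cG(n_{i-1})$.

In the latter case $m\le160n_i$, so $x=m/320$ satisfies $x\le n_i-1$. Minimality of $n_i$ gives $G(2n_{i-1})<cG(x)$. If $x<4n_{i-1}$, then $G(n_{i-1})\le G(x/4)$. If $x\ge4n_{i-1}$, then $G(2n_{i-1})<cG(4n_{i-1})$, and Lemma A.2(b) yields
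$$G(n_{i-1})\le c^2G(2n_{i-1})\le c^3G(x).$$
In every case the error is at most $3c^4G(m/1280)$. Thus the error bounds in (3.4) hold with strict inequality.

*Step 3 (Orthonormalization).* Suppose $h\in H^{k,k}$. Since $AhA$ is compact, so is $Ah^{1/2}$. In other words, $H_h$ embeds compactly into $H^k(\Theta)$.

Douglas' lemma [5] states that $FF^*\le h$ implies $F=h^{1/2}V$ for a contraction $V$. The first inequality in (3.4) therefore shows that the $f_j$ lie in $H_h$, and that their Gram matrix $\Gamma$ in this space satisfies $\Gamma\le I$.

As $H_h$ has infinite dimension and the embedding is compact, there are orthonormal $z_1,\dots,z_N\in H_h$, orthogonal to all $f_j$, with arbitrarily small $H^k$-norms. As in Naimark's dilation of frames (see [8]), the functions
$$f_j+\sum_{i\le N}\big((I-\Gamma)^{1/2}\big)_{ij}\,z_i,\qquad j\le N,$$
are orthonormal in $H_h$. They satisfy the first part of (3.4) by Bessel's inequality, and the second if the $z_i$ are small enough.

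*Step 4 (Passing to an infinite series).* Suppose $f_1,\dots,f_N$ have been chosen so that the remainder $g=h-\sum_{j\le N}f_j\otimes f_j$ satisfies
$$g\ge0,\qquad \|g\|_*\le2C_1G\big(N/(2C_1)\big).\tag{3.5}$$
By (3.4), this can be arranged for $N=1$. The kernel $g$ has infinite rank, so we may apply (3.4) to it and append $N'$ further terms. By Lemma A.2(c), the error after $N+m$ terms, for $1\le m\le N'$, is at most
$$C_1G_g(m/C_1)\le2C_1^2\,G\Big(\frac{\max(m/C_1,N)}{4C_1}\Big)\le2C_1^2\,G\Big(\frac{N+m}{8C_1^2}\Big).$$
The same lemma shows that, for all sufficiently large $N'\ge3N$,
$$C_1G_g(N'/C_1)\le2C_1G\Big(\frac{2N'}{3C_1}\Big)\le2C_1G\Big(\frac{N+N'}{2C_1}\Big).$$
Choosing such an $N'$ restores (3.5) with $N+N'$ in place of $N$. Induction gives (3.3) with $C=8C_1^2$.

If $h\in H^{k,k}$, then each remainder $g$ lies in $H^{k,k}$, and $H_g$ is isometrically the orthogonal complement of $f_1,\dots,f_N$ in $H_h$. The whole sequence is therefore orthonormal. It is complete because $\sum_jf_j\otimes f_j=h$.

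*Step 5 (Uniform convergence).* For $h\in C^{k,k}$, it is shown in [13, Section 3.3] that $H_h\subset C^k(\overline\Theta)$ and that
$$f^{[\alpha]}(x)=\langle f,\partial^{[\alpha,0]}h(x,\cdot)\rangle_{H_h},\qquad f\in H_h,\ |\alpha|\le k.$$
Parseval's identity gives the asserted series pointwise. For $\alpha=\beta$ and $x=y$, the convergence is uniform by Dini's theorem. The general case follows from the Cauchy-Schwarz inequality. ∎

*Remark 3 (The sense of optimality).* The truncation errors in (3.3) satisfy (3.2), so Corollary 3.5 holds with them in place of $\varepsilon_n$. The same series thus attains every algebraic rate, and every stretched exponential order $\beta$, that arbitrary approximations of rank $n$ attain. Under the condition in (d), its error is $\asymp\varepsilon_n(h)$. For irregular tails, we do not claim comparability with $\varepsilon_n(h)$ at each individual $n$.

## 4. Applications to Stochastic Processes

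Let $X$ and $Y$ be centred $H^k(\Theta)$-valued random elements with finite second moments. By [13, Lemma 4.2], their covariance kernels $\gamma_X$ and $\gamma_Y$ lie in $H^{k,k}$. Their derivatives are the kernels of the $L^2$ cross-covariance operators $\operatorname{Cov}_0$ of the differentiated fields. Hence
$$\delta_k(X,Y)^2:=\sum_{|\alpha|+|\beta|\le k}\big\|\operatorname{Cov}_0(X^{(\alpha)},X^{(\beta)})-\operatorname{Cov}_0(Y^{(\alpha)},Y^{(\beta)})\big\|_{HS}^2$$
equals $\|\gamma_X-\gamma_Y\|_{H^k(\Theta\times\Theta)}^2$. If $Y$ takes values in an $n$-dimensional subspace, then $\gamma_Y$ has rank at most $n$, and so $\delta_k(X,Y)\ge\tau_n(\gamma_X)/\sqrt2$. The following representation matches this lower bound in the sense of Remark 3.

**Theorem 4.1 (KL-Type Representation).** *Let $X$ be as above, with $\gamma=\gamma_X$ of infinite rank. There are $f_j\in H^k(\Theta)$ and uncorrelated standardized random variables $Z_j$ in the closed linear span of $\{\langle X,\varphi\rangle_{L^2}:\varphi\in L^2\}$ such that $X_n=\sum_{j\le n}Z_jf_j$ satisfies*
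$$\mathbb E\|X-X_n\|_{H^k}^2\to0,\qquad \delta_k(X,X_n)\le C\,G_\gamma(n/C),$$
*with $C=C(\Theta,k)$. If $X$ is Gaussian, the $Z_j$ are independent and standard normal.*

*Proof.* Let $(f_j)$ be the orthonormal basis of $H_\gamma$ from Theorem 3.8. The map $\gamma\varphi\mapsto\langle X,\varphi\rangle_{L^2}$ extends to an isometry $H_\gamma\to L^2(\mathbb P)$. Let $Z_j$ be the image of $f_j$. The $Z_j$ are centred and orthonormal, and they are jointly normal in the Gaussian case.

Since $\mathbb E[Z_j\langle X,\varphi\rangle_{L^2}]=\langle f_j,\gamma\varphi\rangle_{H_\gamma}=\langle f_j,\varphi\rangle_{L^2}$, we have $\mathbb E[Z_jX]=f_j$. Moreover,
$$\mathbb E\|X\|_{H^k}^2=\sum_ia_i^2\langle\gamma\psi_i,\psi_i\rangle_{L^2}=\sum_j\|f_j\|_{H^k}^2.$$
Therefore $\mathbb E\|X-X_n\|_{H^k}^2=\sum_{j>n}\|f_j\|_{H^k}^2\to0$. Finally, $X_n$ has covariance kernel $\sum_{j\le n}f_j\otimes f_j$, so (3.3) gives the bound on $\delta_k$. ∎

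The KL-expansion of [13] minimizes $\mathbb E\|X-X_n\|_{H^k}^2$, and we make no optimality claim for that criterion. For $\delta_k$, however, it can be far from optimal, as can all expansions of lower order.

**Example 1 (Failure of the Sobolev-Mercer expansions).** Put $p=2k+d$ and fix $r\ge8p$. We construct a covariance kernel $h\in C^{k,k}$ of infinite rank with
$$\varepsilon_n(h)=O(n^{-7r/4}),$$
for which the $n$-term Sobolev-Mercer expansion $h_{n,\ell}$ of order $\ell$ satisfies
$$\|h-h_{n,\ell}\|_*\ge c\,n^{-5r/4}\quad(0\le\ell<k),\qquad \|h-h_{n,k}\|_*\ge c\,n^{-4p}.$$
The last exponent does not depend on $r$. By Remark 3, the series of Theorem 3.8 has error $O(n^{-7r/4})$.

For $i\in\mathbb N$ and $m=1,2,3$, choose pairwise disjoint balls in $\Theta$ with radii proportional to $i^{-2}$. Rescaling a fixed bump function gives smooth $\varphi_{i,m}$ supported in these balls, with $\|\varphi_{i,m}\|_{L^2}=1$ and $\|\varphi_{i,m}\|_{C^k}\le Ci^p$. Let
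$$\omega_i(x)=i^{-p-1}M_i^{-k}\cos(M_ix_1)\varphi_{i,3}(x),$$
where $M_i$ is so large that
$$\|\omega_i\|_{H^{k-1}}\le i^{-2r},\qquad \|\omega_i\|_{H^k}\ge\tfrac12i^{-p-1},\qquad \|\omega_i\|_{C^k}\le C/i.$$
Define
$$u_i=i^{-r}\varphi_{i,1},\qquad v_i=i^{-2r}\varphi_{i,2}+\omega_i,\qquad h=\sum_i(u_i\otimes u_i+v_i\otimes v_i).$$
The series converges in $C^{k,k}$. Its terms have disjoint supports, and $\|f\otimes f\|_*=\sqrt2\,\|f\|_{L^2}\|f\|_{H^k}$. Truncation at $i=n$ gives $\varepsilon_{2n}(h)=O(n^{-2r+p+1/2})$, which is $O(n^{-7r/4})$.

The $u_i$ and $v_i$ are orthogonal in each $H^\ell$. They are thus eigenfunctions of $T_{h,\ell,\ell}$, with their squared $H^\ell$-norms as eigenvalues. If one of them, say $f$, has strictly smaller norm than $n$ others, then $h_{n,\ell}$ vanishes on $\operatorname{supp}f\times\operatorname{supp}f$. In that case $\|h-h_{n,\ell}\|_*\ge\|f\otimes f\|_*$.

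For $\ell<k$, we have $\|u_j\|_{H^\ell}\ge n^{-r}$ for $j\le n$, while $\|v_i\|_{H^\ell}\le Ci^{p-2r}$. We may therefore take $f=v_i$ with $i\asymp n^{r/(2r-p)}$. The error is at least $c\,i^{-2r-p-1}\ge c'n^{-5r/4}$.

For $\ell=k$, we have $\|v_j\|_{H^k}\ge\frac12n^{-p-1}$ for $j\le n$, while $\|u_i\|_{H^k}\le Ci^{p-r}$. We may take $f=u_i$ with $i\asymp n^{(p+1)/(r-p)}$. The error is at least $i^{-2r}\ge c'n^{-4p}$.

## Appendix A. Additional Results and Proofs

**Lemma A.1.** *Let $h\in H^k(\Theta\times\Theta)$ and $n\in\mathbb N$. Suppose $\tau=\tau_{n-1}(h)>0$, and put $\lambda=\tau/\sqrt{2n}$. Then*
$$\Lambda(Ah,\lambda)+\Lambda(hA,\lambda)\le8n\log\big(eG_h(n)/\tau\big),$$
$$\sum_j\min(\lambda,s_j(Ah))^2+\sum_j\min(\lambda,s_j(hA))^2\le2\tau^2.$$

*Proof.* The second left-hand side is at most $2(n-1)\lambda^2+\tau^2\le2\tau^2$.

By concavity of the logarithm, the first left-hand side is at most $2\sum_j\log(1+nb_j^2/\tau^2)$. For $0\le i<n$ and $j\in\{2i+1,2i+2\}$, monotonicity gives $(i+1)b_j^2\le\tau_i^2$. Since $\tau_i\ge\tau$, it follows that
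$$1+\frac{nb_j^2}{\tau^2}\le\frac{n+i+1}{i+1}\cdot\frac{\tau_i^2}{\tau^2}.$$
Using $\prod_{i<n}\frac{n+i+1}{i+1}=\binom{2n}{n}\le4^n$, we obtain
$$\sum_{j\le2n}\log(1+nb_j^2/\tau^2)\le2n\log4+4n\log\big(G_h(n)/\tau\big).$$
The terms with $j>2n$ sum to at most $n\tau_{2n}^2/\tau^2\le n$. The claim follows from $4\log4+2<8$. ∎

**Lemma A.2.** *Let $g,h\in H^k(\Theta\times\Theta)$, where $h$ has infinite rank.*

*(a) If $n\in\mathbb N$ and $\|h-g\|_*\le G_h(2n)$, then $G_g(2n)\le2G_h(n)$.*

*(b) For $x>0$, one has $G_h(x)/G_h(2x)\le\big(G_h(2x)/G_h(4x)\big)^2$.*

*(c) Let $N\in\mathbb N$ and $\operatorname{rank}(h-g)\le N$. Then $G_g(x)\le2G_h(2x/3)$ for all sufficiently large $x$. If also $\|g\|_*\le\mu G_h(N/\mu)$ for some $\mu\ge1$, then*
$$G_g(x)\le\mu\,G_h\big(\max(x,N)/(2\mu)\big)\qquad\text{for all }x>0.$$

*Proof.* The function $\Psi(x)=x\log G_h(x)$, with $\Psi(0)=0$, is concave because the tails are non-increasing.

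(a) Put $y=G_h(2n)$. The function $\Phi(x)=\Psi(x)-x\log y$ is concave and vanishes at $0$ and $2n$. On $[0,2n]$ it therefore satisfies $\Phi(x)\le\Phi(x)+\Phi(2n-x)\le2\Phi(n)$. Its maximum there equals $\sum_{j<2n}\log_+(\tau_j(h)/y)$. By (2.2), $\tau_j(g)\le2\max(\tau_j(h),y)$. Hence
$$G_g(2n)\le2y\exp\big(\Phi(n)/n\big)=2G_h(n).$$

(b) This is the inequality $3\Psi(2x)\ge2\Psi(x)+\Psi(4x)$.

(c) For $t\ge3N$, (2.2) gives $\tau_{\lfloor t\rfloor}(g)\le\tau_{\lfloor t-N\rfloor}(h)\le\tau_{\lfloor2t/3\rfloor}(h)$. Thus $x\log\big(G_g(x)/G_h(2x/3)\big)$ is bounded above for $x\ge3N$, which proves the first assertion.

For $x\le N$, the second assertion follows from $G_g(x)\le\|g\|_*$. For $x>N$, we use (2.2), the monotonicity of $G_h$ and the concavity of $\Psi$:
$$\begin{aligned}x\log G_g(x)&\le N\log\|g\|_*+\Psi(x-N)\\&\le N\log\mu+\mu\Psi(N/\mu)+\mu\Psi\big((x-N)/\mu\big)\\&\le x\log\mu+2\mu\Psi\big(x/(2\mu)\big).\end{aligned}$$
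Dividing by $x$ completes the proof. ∎
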